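# Learning Dynamical Systems in Every Stationary Ergodic Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a dynamical system from one noisy input-output record. Campi and Kumar proved that the best model in a class of fixed memory can be learned in probability, given a known mixing rate and smooth simultaneous error estimators. We remove both hypotheses. A single algorithm produces finite-memory models that converge almost surely, in mean square distance, to the system itself, for every stationary ergodic input and every causal system of the kind they consider.

The models are not confined to a prescribed class, and their memory grows, although as slowly as one wishes. We show that this is unavoidable. When a member of a prescribed class is required, we obtain an almost sure form of the Campi–Kumar theorem in which only the input must mix and no rate need be known.

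## 1 Introduction

The data produced by a dynamical system are dependent, and learning theory usually deals with this by assuming that the dependence decays. Campi and Kumar [1] took this route in extending the canonical estimators of Buescher and Kumar [2] to system identification. Their algorithm is tuned to a known mixing rate of the joint input-output process, so their assumption restricts the unknown system as well as its input. Later developments under mixing conditions include [3, 4].

Much less has been available under ergodicity alone. Building on [5], Nobel [6] proved that no regression estimator is consistent for all stationary ergodic processes. Positive results have used prior information, such as finite VC dimension [7], a known Lipschitz constant [8], a known bound on the variation [9], or a known measure comparable to the input distribution [10].

Hanneke [11] showed that a static function can be learned from any stationary input by a rule tailored to that input. For noise-free data he also gave a single rule, which keeps adapting to all future inputs. He proved that no single rule returning a fixed function works for all the input processes, stationary or not, that admit learning. Universal forecasters [12, 13] need no prior information, but they continue to observe the outputs and so do not deliver an input-output model.

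We show that this obstacle disappears when the model is allowed some memory. Our algorithm returns a fixed, time-invariant function of finitely many past inputs. It requires no mixing, no knowledge of the input law, and no continuity or fading memory of the system. Its error converges almost surely to the smallest error of any causal model (Theorem 1). The same construction handles prescribed model classes (Theorem 2) and yields a strengthening of the learnability theorem of [1] in its original setting (Corollary 1). Theorem 3 shows that models of bounded memory cannot succeed, even for static noise-free systems, and that our one condition on the noise cannot be deleted.

Several ingredients are borrowed. Telescoping series with truncated increments are used in [8], where the idea is credited to Kieffer. Selection by enumeration goes back to Gold [14]. Testing a hypothesis on all long prefixes of the record, and comparing successive approximations on inputs alone, are ideas found in [11]. The new ingredient is a finite-memory gate that bounds the mean square of a correction under every stationary input law at once.

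## 2 Problem Description

The input $u_t$ takes values in a Borel set $U\subset\mathbb R$ and the output $y_t$ in a Borel set $Y\subset\mathbb R$. Only the Borel structure of $U$ is used, so vector inputs are also covered. The process $(u_t,y_t)_{t\in\mathbb Z}$ is stationary and ergodic, with unknown law $P$, and $Ey_0^2<\infty$. Write $u_r^t=(u_r,\dots,u_t)$ and
$$y_t=s_t+d_t,\qquad s_t=s(u_{-\infty}^t):=E[y_t\mid u_{-\infty}^t].$$
The function $s$ is the input-output relation to be learned.

**Definition 1** *(Models and their error).* A model is a real Borel function $h(u_{-\infty}^t)$ with $\|h\|^2:=E\,h(u_{-\infty}^0)^2<\infty$. It has memory $q$ if it depends only on $u_{t-q+1}^t$. Its error is
$$err(P,h):=E\big(y_0-h(u_{-\infty}^0)\big)^2=Ed_0^2+\|h-s\|^2. \tag{1}$$
For a class $\mathcal H$ of models, $opt(P,\mathcal H):=\inf_{h\in\mathcal H}err(P,h)$. □

**Definition 2** *(Algorithm).* An algorithm assigns a model $a_t$ to each record $(u_1^t,y_1^t)$. The output of the model is required to be jointly measurable in the record and the model's argument. □

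Norms and errors of data-dependent models are always computed with the model held fixed, that is, on a fresh realization of the process.

**Assumption A.** $E[d_0\mid u_{-\infty}^0,y_{-\infty}^{-m}]\to0$ in mean square as $m\to\infty$. □

**Remark 1.** The standing assumption of [1] is that, given $u_{-\infty}^t$, the output $y_t$ is independent of all other inputs and outputs. The conditional expectation in Assumption A is then zero for every $m\ge1$. Thus every system considered in [1] satisfies Assumption A.

The assumption also allows feedback with conditionally white noise. It allows coloured noise $d_t=\sum_{j\ge0}c_jw_{t-j}$, where $\sum c_j^2<\infty$ and $w$ is centred, square integrable, i.i.d. and independent of the input. It places no restriction on the input law. □

For comparison, we recall the main theorem of [1]. There $Y$ is bounded, $\mathcal H$ consists of $Y$-valued models of a fixed memory $q$, and $P$ belongs to a family $\mathcal P$. Put $x_i=u_{i-q+1}^i$. Besides the standing assumption, there are two hypotheses.

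**(M)** For every bounded nonnegative $\xi$, the conditional probability, given $(u_{-\infty}^n,y_{-\infty}^n)$, that the average of $\xi(x_i,y_i)$ over $n+q\le i\le t$ differs from its mean by more than $\varepsilon$ is at most $\zeta(\varepsilon,t-n)$. The function $\zeta$ is known, is common to all $P\in\mathcal P$, depends on $\xi$ only through its bound, and tends to zero as $t-n\to\infty$.

**(S)** $\mathcal H$ is an increasing union of nonempty classes $\mathcal H^k$, each having a smooth simultaneous error estimator $e_t$. That is, for every $P\in\mathcal P$ and $\vartheta>0$ there are numbers $\sigma_t>0$ such that, with probability tending to one:

- $|e_t(h)-err(P,h)|\le\vartheta$ for all $h\in\mathcal H^k$;
- $|e_t(h)-e_t(h')|\le\vartheta$ for all $h,h'\in\mathcal H^k$ whose mean absolute difference on $x_q,\dots,x_t$ is less than $\sigma_t$.

Theorem 1 of [1] states that, under (M) and (S), an algorithm based on empirical covers finds $a_t\in\mathcal H$ with $err(P,a_t)\to opt(P,\mathcal H)$ in probability.

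## 3 Learning by gated corrections

The method has two parts.

i) *Each fixed accuracy is eventually reached.*

The noise can be removed from the observed record without any assumption on the input. Comparing a countable dictionary with the denoised record then gives, for each $k$, a model $f_k$ that eventually stops changing and lies within $2^{-k}$ of $s$. Ergodicity supplies no rate, so we never know which of these models have already settled.

ii) *Corrections that have not settled are made harmless.*

We use the series $f_0+\sum_k(f_k-f_{k-1})$ and give each correction an energy budget. The model applies a correction only when that correction has stayed within its budget over a recent window. A settled correction passes this check almost all the time. An unsettled one may be entirely wrong, but its effect cannot exceed its budget, and the budgets are summable.

**Definition 3** *(Gate).* For a model $g$, an integer $M\ge1$ and $b>0$, let
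$$(\Gamma_{M,b}\,g)(u_{-\infty}^t):=\begin{cases}g(u_{-\infty}^t)&\text{if }\ \dfrac1M\displaystyle\sum_{i=t-M+1}^t g(u_{-\infty}^i)^2\le b^2,\\[2mm]0&\text{otherwise.}\end{cases}$$
In the first case the gate is said to be open at time $t$. If $g$ has memory $M$, then $\Gamma_{M,b}\,g$ has memory $2M-1$. □

We next fix the dictionary. Take increasingly fine finite Borel partitions $\rho_1,\rho_2,\dots$ that generate the Borel sets of $U$. Let $\mathcal S_r$ be the space of models of memory $r$ that are constant on each of the $D_r=|\rho_r|^r$ product cells of $U^r$. Let $\mathcal S_0$ be the constants, with $D_0=1$.

The rational-valued members of $\bigcup_r\mathcal S_r$ form a countable set $\mathcal G$. By martingale convergence,
$$\inf_{g\in\mathcal G}\|g-s\|=0\quad\text{for every }P. \tag{2}$$
List $\mathcal G$ as $g_1,g_2,\dots$, with every element occurring infinitely often.

For a sequence $v$, put $|v|_n=(n^{-1}\sum_{i=1}^nv_i^2)^{1/2}$. Inside $|\cdot|_n$, the symbols $y,s,d$ denote the sequences $y_i,s_i,d_i$. A finite-memory model denotes its sequence of outputs along the record, with the unobserved inputs $u_i$, $i\le0$, replaced by a fixed point of $U$. For any one such model, this padding affects only finitely many terms.

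Let $r(n)$ be the largest $r\le n$ with $D_r\le n^{1/4}$, so that $r(n)\to\infty$. Let $\Pi_n$ be the orthogonal projection of $\mathbb R^n$ onto the output sequences of $\mathcal S_{r(n)}$. Thus $\Pi_ny$ replaces each $y_i$ by the average of the outputs observed in the same cell.

**The learning algorithm**

Fix any sequence of positive integers $q_t\to\infty$, and put $b_k=4\cdot2^{-k}$. At time $t$, set $M=\lceil q_t/2\rceil$ and proceed as follows.

1. For $k=0,\dots,t$, let $j_k(t)$ be the smallest $j\in\{1,\dots,t\}$ such that
$$|g_j-\Pi_ny|_n\le2^{-k}\quad\text{for all }n\text{ with }j<n\le t. \tag{3}$$
The index $j=t$ always qualifies.
2. Set $f_{k,t}=g_{j_k(t)}$ if this model has memory $M$, and $f_{k,t}=0$ otherwise.
3. Return
$$a_t=f_{0,t}+\sum_{k=1}^t\Gamma_{M,b_k}\big(f_{k,t}-f_{k-1,t}\big).\qquad\square$$

**Theorem 1.** *The model $a_t$ has memory $q_t$. For every stationary ergodic $P$ satisfying Assumption A,*
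$$\|a_t-s\|\to0\quad\text{almost surely}.$$
*Consequently, almost surely and simultaneously for all classes $\mathcal H$ of models, of finite or infinite memory,*
$$\lim_{t\to\infty}err(P,a_t)=Ed_0^2\le opt(P,\mathcal H).$$

**Remark 2.** If the model must take values in $Y$, round $a_t$ to a point $a_t'\in Y$ that is nearest up to $1/t$. Then $|a_t'-s|\le\operatorname{dist}(s,Y)+2|a_t-s|+1/t$. Hence $\limsup_t err(P,a_t')\le opt(P,\mathcal H)$ for every class of $Y$-valued models.

Under the standing assumption of [1], the theorem also applies to the outputs $1\{y_t\le c\}$ for each $c$. It therefore identifies the conditional distribution function of the output given the input history. □

**Proof.** The memory bound follows from $2M-1\le q_t$. We prove convergence in four steps.

*Step 1: the record can be denoised.* We claim that
$$|\Pi_ny-s|_n\to0\quad\text{almost surely}. \tag{4}$$

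Each $g\in\mathcal G$ lies in $\mathcal S_{r(n)}$ for large $n$, and then $|\Pi_ns-s|_n\le|g-s|_n$. The right side tends to $\|g-s\|$ by the ergodic theorem. By (2), $|\Pi_ns-s|_n\to0$ almost surely. It remains to treat $\Pi_nd$.

For $m\ge1$ and $c>0$, let $d_i^c$ be $d_i$ clipped to $[-c,c]$, and set
$$\mathcal F_i=\sigma(u_{-\infty}^i,y_{-\infty}^{i-m}),\qquad \eta_i=d_i^c-E[d_i^c\mid\mathcal F_i].$$
The sequence $\eta_i$ is stationary and bounded by $2c$. Moreover, $E[\eta_i\mid\mathcal F_i]=0$, and $\eta_i$ is $\mathcal F_{i+m}$-measurable. Given $\varepsilon>0$, Assumption A lets us fix $m$ and $c$ so that
$$\|d_0-\eta_0\|_{L^2}\le2\|d_0-d_0^c\|_{L^2}+\|E[d_0\mid\mathcal F_0]\|_{L^2}\le\varepsilon .$$
Since $\Pi_n$ is a contraction, the ergodic theorem gives $\limsup_n|\Pi_n(d-\eta)|_n\le\varepsilon$ almost surely.

For a cell $A$ of $\mathcal S_{r(n)}$, let $I_i^A$ indicate that the padded input window at time $i$ lies in $A$. Put $n_A=\sum_{i=1}^nI_i^A$ and $S_A=\sum_{i=1}^nI_i^A\eta_i$. As $|S_A|\le2c\,n_A$,
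$$|\Pi_n\eta|_n^2=\frac1n\sum_{A:\,n_A>0}\frac{S_A^2}{n_A}\le\frac{2c}{n}\sum_A|S_A|.$$

The indicator $I_i^A$ is $\mathcal F_i$-measurable. The terms of $S_A$ therefore form a martingale difference sequence along each residue class modulo $m$. Azuma's inequality [15] says that a sum of at most $n$ martingale differences bounded by $C$ exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2nC^2)}$. Applying it to each class gives
$$P\{|S_A|>n^{2/3}\}\le2m\exp\!\Big(-\frac{n^{1/3}}{8c^2m^2}\Big).$$
There are at most $n^{1/4}$ cells. By the Borel–Cantelli lemma, almost surely $|\Pi_n\eta|_n^2\le2c\,n^{-1/12}$ for all large $n$. Letting $\varepsilon\downarrow0$ along a sequence proves (4).

*Step 2: each level settles.* By (4) and the ergodic theorem, almost surely
$$|g-\Pi_ny|_n\to\|g-s\|\quad\text{for every }g\in\mathcal G.$$
Fix a realization with this property, and fix $k$. Call $j$ *permanent* if the inequality in (3) holds for all $n>j$.

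A permanent index exists. Indeed, (2) provides $g$ with $\|g-s\|<2^{-k}$, and every sufficiently late occurrence of $g$ in the list is permanent. Let $j_k$ be the first permanent index. Each smaller index fails (3) from some time on, so $j_k(t)=j_k$ for large $t$. Put $f_k=g_{j_k}$. Since $M\to\infty$,
$$f_{k,t}=f_k\ \text{ for all large }t,\qquad\|f_k-s\|\le2^{-k}. \tag{5}$$
In particular, for $k\ge1$,
$$\|f_k-f_{k-1}\|\le3\cdot2^{-k}<b_k. \tag{6}$$

*Step 3: two properties of the gate.* For every model $g$ and all $M$ and $b$,
$$\|\Gamma_{M,b}\,g\|\le b. \tag{7}$$
To see this, consider the times $1,\dots,M$ along any input sequence. If the gate is never open at these times, its outputs vanish. Otherwise, let $l$ be the last of them at which it is open. The window ending at $l$ contains $1,\dots,l$, so
$$\sum_{i=1}^M(\Gamma_{M,b}\,g)(u_{-\infty}^i)^2\le\sum_{i=l-M+1}^{l}g(u_{-\infty}^i)^2\le Mb^2 .$$
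By stationarity, the left side has expectation $M\|\Gamma_{M,b}\,g\|^2$. This proves (7).

Secondly, for each fixed $g$,
$$\|g\|<b\quad\Longrightarrow\quad\|\Gamma_{M,b}\,g-g\|\to0\ \text{ as }M\to\infty. \tag{8}$$
Indeed, by the ergodic theorem for the inverse shift, the window average at time $0$ tends almost surely to $\|g\|^2<b^2$. The gate at time $0$ is thus open for all large $M$, and dominated convergence gives (8).

*Step 4: conclusion.* Keep the realization of Step 2 and fix $K$. By (5), for large $t$,
$$\begin{aligned}a_t-s={}&(f_K-s)+\sum_{k=1}^K\big[\Gamma_{M,b_k}(f_k-f_{k-1})-(f_k-f_{k-1})\big]\\&+\sum_{k=K+1}^t\Gamma_{M,b_k}(f_{k,t}-f_{k-1,t}).\end{aligned}$$
The first term has norm at most $2^{-K}$. The first sum tends to zero in norm by (6) and (8). By (7), the second sum has norm at most $\sum_{k>K}b_k=4\cdot2^{-K}$, whatever the models $f_{k,t}$ may be.

Therefore $\limsup_t\|a_t-s\|\le5\cdot2^{-K}$ for every $K$. The statement about errors follows from (1). □

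## 4 Learning within a prescribed class

Suppose now that the model must belong to $\mathcal H$. The approximations $f_{k,t}$ reduce the estimation problem to one about the input alone: it suffices to estimate the distances from each *known* dictionary element to the candidate models.

**Theorem 2.** *Let $\mathcal P$ be a family of stationary ergodic laws satisfying Assumption A. Let the finite nonempty sets $\mathcal C_t\subset\mathcal H$ and the numbers $\delta_t(g,h)$ be computed measurably from $u_1^t$. Suppose that for every $P\in\mathcal P$, almost surely,*
$$\min_{h\in\mathcal C_t}err(P,h)\to opt(P,\mathcal H), \tag{9}$$
$$\max_{h\in\mathcal C_t}\big|\delta_t(g,h)-\|g-h\|\big|\to0\quad\text{for each }g\in\mathcal G. \tag{10}$$
*Then there is an algorithm $\hat a_t\in\mathcal H$ with $err(P,\hat a_t)\to opt(P,\mathcal H)$ almost surely for every $P\in\mathcal P$.*

**Proof.** Write $[v]_b$ for $v$ clipped to $[-b,b]$. Let $\hat a_t$ minimize over $\mathcal C_t$ the quantity
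$$\hat\delta_t(h)=\delta_t(f_{0,t},h)+\sum_{k=1}^t\big[\delta_t(f_{k,t},h)-\delta_t(f_{k-1,t},h)\big]_{b_k}.$$
Fix $K$. By (5), (6) and (10), for large $t$ none of the first $K$ increments is clipped, for any $h\in\mathcal C_t$. The remaining increments contribute at most $4\cdot2^{-K}$. Hence
$$\limsup_t\max_{h\in\mathcal C_t}\big|\hat\delta_t(h)-\|s-h\|\big|\le5\cdot2^{-K}.$$
Since $K$ is arbitrary, $\|s-\hat a_t\|-\min_{\mathcal C_t}\|s-h\|\to0$. Now use (1) and (9). □

**Corollary 1.** *Under Assumption A, the conclusion of Theorem 2 holds in each of the following cases.*

*(a) The input law is the same for all $P\in\mathcal P$. The class $\mathcal H$ is arbitrary.*

*(b) $Y$ is bounded, $\mathcal H$ consists of $Y$-valued models of memory $q$, and (S) holds. In addition, for each $P\in\mathcal P$ and $\varepsilon>0$ there is an $L$ such that, for every Borel $B\subset U^q$,*
$$\Big|\frac1L\sum_{i=q}^{q+L-1}P\{x_i\in B\mid u_{-\infty}^0\}-P\{x_0\in B\}\Big|\le\varepsilon\quad\text{almost surely}. \tag{11}$$
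*In this case the algorithm depends only on the classes $\mathcal H^k$.*

**Remark 3.** Applying (M) to the indicator of $B$ and taking conditional means gives (11). Case (b) therefore contains the learnability theorem of [1]. It makes the convergence almost sure, imposes mixing only on the input, and lets the rate be unknown and depend on $P$. As is implicit in [1], we assume in (b) that the elements of empirical covers are selected measurably. □

**Proof.** In case (a), $\mathcal H$ is a subset of one fixed separable $L^2$ space. Let $\mathcal C_t$ consist of the first $t$ terms of a sequence dense in $\mathcal H$, and take $\delta_t(g,h)=\|g-h\|$.

In case (b), let $n=n(t)$ be the largest integer with $n^{n+1}\le t$. Divide a fixed interval of length $D$ containing $Y$ into $n$ equal parts. For each $k\le n$ and each assignment of one part to each of $x_q,\dots,x_n$, select an element of $\mathcal H^k$ whose values lie in the assigned parts. If none exists, select a fixed element of $\mathcal H$. These at most $t$ models form $\mathcal C_t$, a variant of the cover in [1, 2]. Set $\delta_t(g,h)=|g-h|_t$.

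To prove (9), fix $\varepsilon,\gamma>0$, and choose $k$ and $h^*\in\mathcal H^k$ with $err(P,h^*)\le opt(P,\mathcal H)+\varepsilon$. By (S) and the triangle inequality, there are $t_0$ and $\sigma>0$ such that, with probability at least $1-\gamma$, every $h\in\mathcal H^k$ satisfying
$$\max_{q\le i\le t_0}|h(x_i)-h^*(x_i)|<\sigma$$
has $err(P,h)\le err(P,h^*)+3\varepsilon$. The set $\mathcal C_t$ contains such an $h$ whenever $n>\max(k,t_0,D/\sigma)$. Letting $\gamma$ and $\varepsilon$ tend to zero proves (9).

For (10), we adapt the argument used by Györfi [16] for density estimation. Fix $g\in\mathcal G$ and $\varepsilon>0$, and let $\mu$ be the law of $x_0$.

Use regular conditional laws in (11). For almost every past, (11) holds on a countable generating algebra, and hence for all Borel $B$ by the monotone class theorem. Apply it to a $\mu$-null set carrying the singular parts of the $L$ conditional laws. Their average singular mass is then at most $\varepsilon$. Consequently, for some $m$, the $\mu$-singular part of the law of $x_m$ given $u_{-\infty}^0$ has expected mass at most $\varepsilon$.

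Let $V$ be the finite range of $g$, and let $\nu$ be the product of $\mu$ and counting measure on $V$. Put $z_i=(x_i,g(u_{-\infty}^i))$. Write the Lebesgue decomposition of the law of $z_i$ given $u_{-\infty}^{i-m}$ as
$$R_i=p_i\,\nu+R_i^\perp,$$
using jointly measurable, stationary versions. A set is $\nu$-null exactly when its projection on $U^q$ is $\mu$-null. Thus the expected mass of $R_i^\perp$ is at most $\varepsilon$.

Averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely in norm to their mean [17, Section 4.2]. Apply this to $p_i\in L^1(\nu)$, and apply the scalar ergodic theorem to the mass of $R_i^\perp$. With $R=ER_0$ denoting the law of $z_0$, we obtain
$$\limsup_t\ \sup_{0\le\phi\le1}\Big|\frac1t\sum_{i=1}^t\int\phi\,dR_i-\int\phi\,dR\Big|\le\varepsilon\quad\text{almost surely}. \tag{12}$$

For $h\in\mathcal C_t$, the function $\phi_h(x,v)=(v-h(x))^2$ is determined by $u_1^n$. It is bounded by a constant $C$ depending only on $g$ and $Y$, and $\int\phi_h\,dR=\|g-h\|^2$. For $i\ge n+m$, the variables $\phi_h(z_i)-\int\phi_h\,dR_i$ are martingale differences along each residue class modulo $m$. By Azuma's inequality, their sum up to $t$ exceeds $t^{2/3}$ in absolute value, for some $h\in\mathcal C_t$, with probability at most
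$$2mt\exp\big(-t^{1/3}/(2C^2m^2)\big).$$
This bound is summable in $t$. The first $n+m$ terms and the padding contribute $o(t)$. With (12), the Borel–Cantelli lemma gives
$$\limsup_t\max_{h\in\mathcal C_t}\big||g-h|_t^2-\|g-h\|^2\big|\le C\varepsilon\quad\text{almost surely}.$$
Since $\varepsilon$ is arbitrary, (10) follows. □

## 5 Limits of learning

Theorem 1 uses models of growing memory and retains a condition on the noise. Neither feature can be removed. The constructions below proceed by stages, in the tradition of [5, 6, 11].

**Theorem 3.** *Let $U=[0,1]$.*

*(a) Fix $q$. No algorithm whose models have memory $q$ achieves $\|a_t-s\|\to0$ in probability for every stationary ergodic law under which $y_t\in\{0,1\}$ is a function of $u_t$.*

*(b) Fix any sequence $q_t$. No algorithm whose $t$-th model has memory $q_t$ achieves $\|a_t-s\|\to0$ in probability for every stationary ergodic law with $Y=\{-1,1\}$.*

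**Remark 4.** By Theorem 1 and part (a), a nondecreasing memory allowance $q_t$ permits learning under all laws satisfying Assumption A if and only if $q_t\to\infty$.

Part (a) also shows that (M) cannot simply be deleted from [1] if the model must remain in $\mathcal H$. Take for $\mathcal H$ the indicators of a countable algebra generating the Borel sets of $U$, with each $\mathcal H^k$ finite. Over the laws in (a), the empirical error satisfies (S) and $opt(P,\mathcal H)=0$, yet no algorithm with values in $\mathcal H$ learns. □

**Proof.** By Borel isomorphism, we may use any uncountable standard Borel space as $U$. A *switch* of rate $\beta\in(0,1/2)$ is a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $\beta$.

Our laws depend on a random parameter $\theta$, drawn once. For each fixed $\theta$, they are instantaneous functions of countably many independent switches and i.i.d. sequences. Such a product is mixing in the sense of ergodic theory, so these laws are stationary and ergodic.

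Given $\theta$, draw a training record of length $t$ and an independent test realization. Let $\hat y_t$ be the output of the learned model on a test window, and let $s^*$ be the corresponding value of $s$. Write $\Pr$ for probability including the draw of $\theta$. If the algorithm is consistent for each $\theta$, Chebyshev's inequality and bounded convergence give
$$\Pr\{|\hat y_t-s^*|\ge1/2\}\to0. \tag{13}$$
In each part we assume consistency and contradict (13).

*(a)* Take $U=([0,1]^2)^{\mathbb N}$. The input consists of independent channels. At each time, channel $K$ produces an input pair $(z,w)$ and a flag in $\{0,1\}$. The output $y_t$ is the maximum of all the flags.

The parameter $\theta$ gives channel $K$ two lists, $B_K$ and $B_K'$, of $N_K$ and $N_K'$ independent uniform points of $[0,1]$. Draws from a list are uniform and with replacement. Unless otherwise specified, $z$ and $w$ are fresh uniform variables and the flag is $0$. A channel has three possible modes.

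- *Idle.* The default always applies.
- *Trial.* Each time is marked independently with probability $\varepsilon_K>0$. At marked times, $z$ is drawn from $B_K$ and the flag is $1$.
- *Active.* The channel has a switch of rate $\beta_K$. In state $+1$ it behaves as in trial mode, except that at marked times $w$ is drawn from $B_K'$. In state $-1$, $z$ is drawn from $B_K$ and the flag is $0$.

Almost surely, the flag equals $1\{z\in B_K\}$ in trial mode and $1\{w\in B_K'\}$ in active mode. Every choice of modes therefore makes $y_t$ a function of $u_t$.

Let $P_K$ have the first $K$ channels active and the rest idle, and let $P_\infty$ have all channels active. We choose the parameters and times $0=t_0<t_1<\cdots$ recursively.

At stage $K$, put $n=t_{K-1}+q$ and choose $\varepsilon_K,N_K$ so that
$$n\varepsilon_K+n^2/N_K\le2^{-K}/100. \tag{14}$$
Consider at most $n$ observed times in the training and test records together. If none is marked and no entry of $B_K$ is drawn twice, then, after averaging over $\theta$, the active channel has exactly the idle law. Thus the active and idle laws at those times, flags included, differ in total variation by at most $2^{-K}/100$. This holds whatever $\beta_K$ and $N_K'$ are.

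Now make the channels below $K$ active, channel $K$ a trial channel, and the rest idle. With probability $\varepsilon_K^q>0$, all $q$ test times are marked in channel $K$, and then $s^*=1$. By (13), we can choose $t_K>t_{K-1}$ so that, conditionally on this event, $\hat y_{t_K}>1/2$ with probability at least $0.95$.

Next make channel $K$ active. Condition on its switch being $+1$ throughout the training record and $-1$ throughout the test window. Unless an entry of $B_K'$ is drawn twice, the training data and the test inputs have the same joint law as in the conditional experiment just described. Hence, under $P_K$,
$$\Pr\{\hat y_{t_K}>1/2\}\ge\tfrac14(1-\beta_K)^{t_K+q}\big(0.95-t_K^2/N_K'\big).$$
Choose $\beta_K$ and $N_K'$ to make this at least $0.22$. This completes stage $K$.

The channels are independent, so by (14) activating all later channels changes this probability by at most $0.01$. Under $P_\infty$ we also have $\Pr\{s^*=1\}\le\sum_K\varepsilon_K\le0.01$. Therefore, under $P_\infty$,
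$$\Pr\{\hat y_{t_K}>1/2,\ s^*=0\}\ge0.2\quad\text{for every }K,$$
which contradicts (13).

*(b)* Take $U=\{-1,1\}^{\mathbb N}$, with the coordinates divided into consecutive blocks of sizes $N_1,N_2,\dots$. The parameter $\theta$ selects one coordinate in each block, uniformly and independently.

The outputs $y_t$ are i.i.d. fair signs. The input coordinates are further independent fair signs, with one exception: when block $K$ is active, its selected coordinate equals $\tau_t^Ky_t$, where $\tau^K$ is an independent switch of rate $\beta_K$. Define $P_K$ and $P_\infty$ as before. Under $P_\infty$, reversing the signs of the output and of all the switches preserves the law and leaves the input unchanged. Hence $s=0$.

At stage $K$, let $n$ be at least $t_l+q_{t_l}$ for every $l<K$, and choose $N_K$ with $(2^n/N_K)^{1/2}\le2^{-K}/100$. Condition on the outputs and switches at $n$ observed times. The blocks are then independent. Activating block $K$ overwrites a randomly chosen one of $N_K$ uniform words in $\{-1,1\}^n$ by a specified word. The likelihood ratio with respect to the inactive law is $2^n$ times the fraction of words equal to that word. It has mean one and variance at most $2^n/N_K$. Activation therefore changes the law by at most $2^{-K}/100$ in total variation.

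In $P_K$, temporarily replace $\tau^K$ by the constant $+1$. The output is then an input coordinate, so $|s^*|=1$. By (13), choose $t_K>t_{K-1}$ with $\Pr\{|\hat y_{t_K}|>1/2\}\ge0.95$.

Restore the switch. As $\beta_K\to0$, the probability that it equals $+1$ throughout the training record and the test window tends to $1/4$. We can thus fix $\beta_K$ so that $\Pr\{|\hat y_{t_K}|>1/2\}\ge0.22$ under $P_K$. Under $P_\infty$ this probability is at least $0.21$ for every $K$, although $s=0$. This contradicts (13). □

## 6 Concluding remarks

For the systems considered by Campi and Kumar, stationarity and ergodicity suffice to identify the entire input-output relation. The model must be allowed to watch a growing window of its own input, even when the system is static, because it uses that window to limit corrections that the training record could not validate. Further assumptions become necessary when the model is confined to a prescribed class, and the mixing assumption can then be placed on the input alone.

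Our results are asymptotic and give no rate of convergence. We do not know whether a gated model can retain the guarantee of Theorem 1 while also attaining optimal rates for smooth systems with rapidly mixing inputs.
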